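# The Optimal Rate of Spectral Invariance in Linear-width Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the weight spectrum of a two-layer network moves when the sample size $n$, the input dimension and the width are proportional. We consider Gaussian inputs, smooth activations, the NTK parameterization, and gradient descent on the first layer. Wang, Engel, Sarwate, Dumitriu and Chiang proved that the bulk spectra are invariant at large width ratios, and their estimates give the Wasserstein rate $n^{-1/2}$. We show that if training converges geometrically, as in their theorem, and the learning rate is at most a small multiple of $n$, then all weight eigenvalues together travel a distance that is bounded in probability. This gives the rate $1/n$. For odd activations with a nonzero linear part, output weights $\pm1$ and learning rates $o(n)$, we compute the $1/n$ term exactly. Except for at most one pair of signal and noise levels, it is nonzero on every interval of the bulk, so the rate $1/n$ is optimal. In the same setting, it yields a formula for the test error in terms of the initial and final eigenvalues. Finally, an example shows that for the neural tangent kernel the uniform-in-time rate $n^{-1/2}$ cannot be improved.

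## 1 Introduction

Weight spectra are widely used to diagnose trained neural networks (NNs) [8, 9]. A natural setting for studying them is the *linear-width regime* (LWR), in which the sample size $n$, the input dimension $d$ and the width $h$ are proportional. In this regime, Wang et al. [1] proved that gradient descent (GD) on the first layer fits the data without changing the limiting spectra of the weight matrix, the conjugate kernel (CK) or the neural tangent kernel (NTK), provided $h/d$ is large enough.

Their proof bounds the change of each normalized matrix by $O(1)$ in Frobenius norm. By the Hoffman–Wielandt inequality, a typical eigenvalue then moves by $O(n^{-1/2})$. Since neighboring eigenvalues are about $1/n$ apart, this allows a displacement of $\sqrt n$ spacings. It also leaves open whether the bulk records anything about what was learned. We therefore ask:

<p align="center"><i>At what resolution does spectral invariance fail, and what appears at that resolution?</i></p>

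We work in the model of [1], with one more derivative on the activation, and prove the following.

- **An upper bound.** Under geometric convergence, and for learning rates up to a small multiple of $n$, the paths of all weight eigenvalues have total length $O_{\mathbb P}(1)$. On average, an eigenvalue moves by a bounded number of spacings during the whole of training.
- **A matching lower bound.** Take an odd activation with a nonzero linear part, such as $\tanh$, with output weights $\pm1$ and learning rate $o(n)$. At every aspect ratio, we identify the $1/n$ correction to the trained spectrum as a rank-one shift plus a dilation. It is nonzero on every interval of the bulk, except for at most one pair of signal and noise levels.
- **A spectral formula for the test error.** In the same setting, the changes in three linear eigenvalue moments determine the limiting test error.
- **A different rate for the NTK.** With softplus and skewed output weights, one step of size proportional to $n$ moves the NTK spectrum by order $n^{-1/2}$. Hence the estimate of [1] is already optimal for this matrix.

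Section 2 compares these results with earlier work. The proofs are in Appendix A.

## 2 Additional Related Work

**Spectra of Trained Weights.** After finitely many gradient steps, the weight matrix is approximated by its initialization plus a low-rank matrix [2, 3, 4]. We use the decomposition of the gradient from [2]. At step sizes that create a spike, the remainders in these approximations are bounded by roughly $n^{-1/2}$ or more in normalized operator norm, so they do not resolve the scale $1/n$. Cui et al. [5] derived, by physics methods, a macroscopic rescaling of the bulk after one much larger step. Lauditi, Pehlevan and Bordelon [6] and Park et al. [7] follow outliers through training. To our knowledge, no rate better than $n^{-1/2}$ was known for a nonlinear network trained to convergence in the LWR.

**Spectra and Generalization.** Martin, Peng and Mahoney [8] found empirically that weight spectra predict trends in model quality; see also [9]. These works concern heavy tails, whereas our formula applies when the limiting spectrum is still Marčenko–Pastur (MP). The effect of an independent spike on linear spectral statistics is classical [10, 11], and it accounts for one of the two terms in our limit.

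**Kernel Linearization and Ridge Regression.** The linearization of kernel matrices [12, 13, 14], the comparison with lazy training [15], and the asymptotics of ridge regression [16] are known tools. We prove the versions that we need. The limiting test error is the usual ridge formula, and we claim no novelty for it.

**Change of Measure.** Our upper bound transfers a very likely event from the initialization to the trained weights. Related ideas appear in Bourgain's work on invariant measures [17] and in information-theoretic generalization bounds [18]. The volume change along GD was used in [19] for a different purpose.

## 3 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The entrywise product is $\odot$, and $\operatorname{tr}$ is the trace divided by the dimension. The abbreviation w.h.p. means with probability tending to one. Throughout, $\xi\sim\mathcal N(0,1)$.

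**Network and Training.** Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$, and put $\bar x=x/\sqrt d$, $\bar X=X/\sqrt d$ and $G=\bar X^\top\bar X$. Given output weights $v\in\mathbb R^h$, put $e=v/\sqrt h$. The network is
$$f_W(x)=e^\top\sigma(W\bar x),\qquad W\in\mathbb R^{h\times d}.$$
Its residual is $r(W)=(y_j-f_W(x_j))_{j\le n}$. Its Jacobian acts on $F\in\mathbb R^{h\times d}$ by
$$(J(W)F)_j=(e\odot\sigma'(W\bar x_j))^\top F\bar x_j .$$
GD on the loss $\|r(W)\|^2/2n$ with learning rate $\eta$ reads
$$W_{t+1}=W_t+\theta J_t^\top r_t,\qquad \theta:=\eta/n,\quad J_t:=J(W_t),\quad r_t:=r(W_t).$$
The NTK is $K_t=J_tJ_t^\top$. The test error is $\mathbb E(y-f_W(x))^2$ over a fresh sample $(x,y)$.

**Weight Spectrum.** Let $\lambda_1(t)\ge\dots\ge\lambda_d(t)$ be the eigenvalues of $S_t=W_t^\top W_t/h$. Let $N_t(\lambda)$ count those above $\lambda$. The 1-Wasserstein distance between the empirical spectra at times $t$ and $0$ is
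$$\frac1d\sum_k|\lambda_k(t)-\lambda_k(0)|=\frac1d\int|N_t-N_0|\,d\lambda .$$

## 4 Case Study for Linear-width NNs

**Assumption 4.1 (LWR).** As $n\to\infty$, $n/d\to\gamma_1$ and $h/d\to\gamma_2$, with $\gamma_1,\gamma_2\in(0,\infty)$.

**Assumption 4.2 (Activation).** The function $\sigma\in C^3$ is nonlinear, its first three derivatives are bounded by $\lambda_\sigma$, and $\mathbb E\sigma(\xi)=0$.

**Assumption 4.3 (Data and initialization).** The pairs $(x_j,y_j)$ are i.i.d. with $x_j\sim\mathcal N(0,I_d)$, and each moment of $y_j$ is bounded uniformly in $d$. The entries of $W_0$ are i.i.d. $\mathcal N(0,1)$. The $v_i$ are i.i.d. from a fixed nondegenerate centered law on $[-1,1]$. The data, $W_0$ and $v$ are independent.

**Assumption 4.4 (Geometric convergence).** For some constants $C_0,c_0>0$, w.h.p. $\|r_t\|\le C_0\sqrt n\exp(-c_0\theta t)$ for all $t\in\mathbb N$.

Theorem 5.2 of [1] establishes Assumption 4.4 for Lipschitz teachers with sub-Gaussian noise, when $\gamma_2$ exceeds a constant and $\eta/n$ is below a constant. We will also establish it at all aspect ratios in the following case.

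**Assumption 4.5 (Odd case).** The activation is odd and $\mu:=\mathbb E\sigma'(\xi)\ne0$. The $v_i$ are uniform signs, and $\eta=o(n)$. With $b^*=\mathbb E[yx]$, the limits $P_1=\lim\|b^*\|^2$ and $P_2=\lim\mathbb Ey^2-P_1$ exist.

Here $P_1$ is the linear signal. The quantity $P_2$ collects the label noise and the remaining part of the teacher. In the odd case, put $\psi=\sigma'-\mu$ and
$$\kappa=\mathbb E\psi(\xi)^2,\quad \kappa_*=\tfrac12\mathbb E[(1+\xi^2)\psi(\xi)^2],\quad \mu_3=\mathbb E\sigma'''(\xi),\quad \chi=\mathbb E[\xi(\sigma(\xi)-\mu\xi)\psi(\xi)].$$
Both $\kappa$ and $\kappa_*$ are positive. Let $m>0$ and $\ell\in(0,1)$ be the unique solution of
$$m^{-1}=\kappa+\mu^2(1-\ell),\qquad \ell=\gamma_1\mu^2m(1-\ell).\tag{1}$$
Then $\ell<\gamma_1$, so we may define
$$\mathcal E=\frac{P_2+\mathbb E\sigma(\xi)^2-\mu^2+(1-\ell)^2(P_1+\mu^2)}{1-\ell^2/\gamma_1}>0 .$$
The trained spectrum will depend on a *spike parameter* $\beta$ and a *dilation parameter* $\delta$:
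$$\beta=\frac{(1-\ell)^2-1+\ell^2\mu^{-2}(P_1+\mathcal E/\gamma_1)}{\sqrt{\gamma_2}},\qquad 
\delta=\frac{\gamma_1m}{\sqrt{\gamma_2}}(\kappa_*m\mathcal E-2\chi)+\frac{\mu_3}{\mu}\beta.\tag{2}$$

Finally, put $c=1/\gamma_2$. The limiting spectrum of $S_0$ is the MP law $\rho$, whose bulk is $[(1-\sqrt c)^2,(1+\sqrt c)^2]$. The Chebyshev polynomials of this interval are defined by
$$\Gamma_k(1+c+2\sqrt c\cos\vartheta)=2\cos k\vartheta .$$

## 5 Different Rates of Spectral Invariance

### 5.1 Total Movement of the Weight Eigenvalues

**Theorem 5.1 (Upper bound).** *Under Assumptions 4.1–4.4, there is $\theta_0>0$, depending only on $C_0,\lambda_\sigma,\gamma_1,\gamma_2$, such that for $\eta\le\theta_0n$,*
$$\sum_{t=0}^\infty\sum_{k=1}^d|\lambda_k(t+1)-\lambda_k(t)|=O_{\mathbb P}(1).$$
*In particular, the supremum over $t$ of the 1-Wasserstein distance between the spectra of $S_t$ and $S_0$ is $O_{\mathbb P}(1/n)$.*

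Corollary 5.3 of [1] bounds the vector of eigenvalue displacements in $\ell_2$. Theorem 5.1 bounds it in $\ell_1$.

This gain cannot come from a better norm estimate on the update. Mirsky's inequality would require $\|W_t-W_0\|_*=O(\sqrt n)$, whereas in the odd case the final update has nuclear norm at least $n^{1-o(1)}$ (Remark A.7). Instead, we show that the gradient is nearly off-diagonal in the singular basis of the current weights. For weights independent of the data, this fails with exponentially small probability. Training distorts the law of the weights too little to overcome that bound.

### 5.2 The Exact Correction and the Lower Bound

**Theorem 5.2 (Spectral shift).** *Suppose Assumptions 4.1–4.3 and 4.5 hold. Then Assumption 4.4 holds, so w.h.p. $W_t$ converges to an interpolator $W_\infty$. Its test error tends to $\mathcal E$ in probability. For each $k\ge1$,*
$$T_k:=\operatorname{Tr}\Gamma_k(S_\infty)-\operatorname{Tr}\Gamma_k(S_0)\xrightarrow{\ \mathbb P\ }\beta^k+\delta\,\mathbf 1_{k=1}.\tag{3}$$
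*More generally, for each $\varphi\in C^1(\mathbb R)$, the difference $\operatorname{Tr}\varphi(S_\infty)-\operatorname{Tr}\varphi(S_0)$ converges in probability to*
$$H_\beta\,\varphi\big(1+c+\sqrt c(\beta+\beta^{-1})\big)+\frac1\pi\int_0^\pi\varphi(1+c+2\sqrt c\cos\vartheta)\left[\frac{\beta\cos\vartheta-\beta^2}{1-2\beta\cos\vartheta+\beta^2}+\delta\cos\vartheta\right]d\vartheta.\tag{4}$$
*The first term is absent if $|\beta|<1$. Otherwise, $H_\beta=1/2$ for $|\beta|=1$ and $H_\beta=1$ for $|\beta|>1$.*

The terms involving $\beta$ come from a rank-one part of the update. The term involving $\delta$ has the same effect as multiplying every eigenvalue by $1+\sqrt c\,\delta/d$. It comes from a part of the update that is negligible in normalized operator norm. The change of the Jacobian during training contributes to $\delta$, so the proof must go one order beyond lazy training.

**Corollary 5.3 (Lower bound).** *In the setting of Theorem 5.2, suppose $(\beta,\delta)\ne(0,0)$. For given $\sigma,\gamma_1,\gamma_2$, this excludes at most one pair $(P_1,P_2)$. Then for every nonempty open interval $I$ in the bulk there is $c_I>0$ such that, w.h.p.,*
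$$\int_I|N_\infty-N_0|\,d\lambda\ge c_I .$$

Thus the rate $1/n$ cannot be improved, even after discarding outliers or restricting to a short interval. Smaller learning rates do not help, since (4) does not depend on $\eta$.

**Corollary 5.4 (Test error from eigenvalues).** *In the setting of Theorem 5.2, the test error of $W_\infty$ equals*
$$\frac{\sqrt{\gamma_2}}{\gamma_1\kappa_*m^2}\Big(T_1-\big(1+\tfrac{\mu_3}{\mu}\big)T_3^{1/3}\Big)+\frac{2\chi}{\kappa_*m}+o_{\mathbb P}(1),$$
*where the real cube root is taken.*

The constants here depend only on $\sigma,\gamma_1,\gamma_2$. The formula uses the two lists of eigenvalues and needs no data, eigenvectors or knowledge of the teacher.

### 5.3 A Slower Rate for the NTK

Corollary 5.3 of [1] also gives $\sup_t\|K_t-K_0\|_F=O(1)$ w.h.p., and hence the Wasserstein rate $n^{-1/2}$ for the NTK. This rate is attained.

**Proposition 5.5.** *Under Assumptions 4.1 and 4.3, let $\sigma$ be the centered softplus and let $y\equiv1$. Let $v_i$ equal $1$ with probability $1/3$ and $-1/2$ otherwise, and let $\eta=\theta n$ with $\theta>0$ fixed. Then $n^{-1/2}(\operatorname{Tr}K_1-\operatorname{Tr}K_0)$ converges in probability to a positive constant. In particular, w.h.p. the spectra of $K_1$ and $K_0$ are at 1-Wasserstein distance at least a constant times $n^{-1/2}$.*

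For small $\theta$ and large $\gamma_2$, this example satisfies the hypotheses of both [1] and Theorem 5.1. The two rates then occur in a single training run.

## 6 Discussions and Future Directions

In the odd case, the weight spectrum is invariant at every resolution coarser than $1/n$. Its first correction depends on the labels through two numbers, and these determine the test error. An unchanged histogram is therefore compatible with eigenvalues that carry quantitative information about generalization.

The optimal rate for the CK remains open. Our argument uses singular vectors that are independent of the data at initialization, and the eigenvectors of the CK are not.

**Limitations.** We train only the first layer, by full-batch GD, on isotropic Gaussian inputs. The exact correction and the lower bound for the weights are proved only under Assumption 4.5, and we do not settle the exceptional case $\beta=\delta=0$. Proposition 5.5 concerns the first step rather than the end of training. Corollary 5.4 is asymptotic, and we give no error rate for it.

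## References

[1] Z. Wang, A. Engel, A. Sarwate, I. Dumitriu, T. Chiang. Spectral evolution and invariance in linear-width neural networks. arXiv:2211.06506.

[2] J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu, G. Yang. High-dimensional asymptotics of feature learning: How one gradient step improves the representation. NeurIPS, 2022.

[3] Z. Wang, D. Wu, Z. Fan. Nonlinear spiked covariance matrices and signal propagation in deep neural networks. arXiv:2402.10127.

[4] B. Moniri, H. Hassani. Feature learning in linear-width two-layer networks: Two vs. one step of gradient descent. arXiv:2605.17767.

[5] H. Cui et al. Asymptotics of feature learning in two-layer networks after one gradient-step. ICML, 2024.

[6] C. Lauditi, C. Pehlevan, B. Bordelon. Spectral dynamics in deep networks: Feature learning, outlier escape, and learning rate transfer. arXiv:2605.07870.

[7] C. Park, D. Bocchi, F. D'Amico, B. Lucini, G. Aarts. Spectral phase transitions and trainability in neural network learning dynamics. arXiv:2606.28486.

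[8] C. Martin, T. Peng, M. Mahoney. Predicting trends in the quality of state-of-the-art neural networks without access to training or testing data. arXiv:2002.06716.

[9] J. Wilson, C. van der Heide, L. Hodgkinson, Z. Wang, F. Roosta, M. Mahoney. Why heavy-tailed weight spectra predict model quality. arXiv:2610.13123.

[10] A. Onatski, M. Moreira, M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. Ann. Statist., 2013.

[11] Q. Wang, J. Silverstein, J. Yao. A note on the CLT of the LSS for sample covariance matrix from a spiked population model. J. Multivariate Anal., 2014.

[12] N. El Karoui. The spectrum of kernel random matrices. Ann. Statist., 2010.

[13] Z. Fan, Z. Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. NeurIPS, 2020.

[14] A. Montanari, Y. Zhong. The interpolation phase transition in neural networks. Ann. Statist., 2022.

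[15] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[16] T. Hastie, A. Montanari, S. Rosset, R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. Ann. Statist., 2022.

[17] J. Bourgain. Periodic nonlinear Schrödinger equation and invariant measures. Comm. Math. Phys., 1994.

[18] A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.

[19] D. Duvenaud, D. Maclaurin, R. Adams. Early stopping as nonparametric variational inference. AISTATS, 2016.

[20] G. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

## Appendix A. Proofs of Results in Section 5

Constants $C$ do not depend on $n$, $t$ or $\theta$, and $n$ is taken large. The event
$$\mathcal X=\{\|\bar X\|\le2+\sqrt{\gamma_1},\ \max_j\|\bar x_j\|\le2\}$$
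holds w.h.p. Put $|\Delta|_\circ=h^{-1/2}\max_j\|\Delta\bar x_j\|$. On $\mathcal X$ we have $|\Delta|_\circ\le2h^{-1/2}\|\Delta\|_F$ and
$$\begin{gathered}\|J(W)\|\le C,\qquad \|J(W)-J(W')\|\le C|W-W'|_\circ,\\ \|(J(W)-J(W'))F\|\le Ch^{-1/2}\|F\|\,\|W-W'\|_F.\end{gathered}\tag{5}$$
The first two bounds follow from $J(W)^\top r=\operatorname{diag}(e)\sigma'(W\bar X)\operatorname{diag}(r)\bar X^\top$. For the third, the $j$-th entry is at most $\lambda_\sigma h^{-1/2}\|(W-W')\bar x_j\|\|F\bar x_j\|$ in absolute value.

For a matrix $W$ with rows $w_i$, put $\nu_i=\|w_i\|/\sqrt d$, and define
$$\mathcal W_K=\Big\{W:\ \|W\|\le K\sqrt n,\ \sum_i(\nu_i-1)^2\le K\Big\}.$$
For large $K$, $W_0\in\mathcal W_K$ w.h.p. A perturbation of Frobenius norm $O(\sqrt n)$ maps $\mathcal W_K$ into some $\mathcal W_{K'}$.

### A.1 Proof of Theorem 5.1

Suppose that $W=\sum_{k\le\min(h,d)}s_ku_kq_k^\top$ has distinct nonzero singular values, as almost every $W$ does. Define
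$$\mathcal F(W)=\Big\{\sum_k\epsilon_ku_kq_k^\top:\ \epsilon_k=\pm1\Big\},\qquad V(W)=\max_{F\in\mathcal F(W)}\|J(W)F\|.$$
The bounds (5) give only $V=O(\sqrt n)$.

**Lemma A.1.** *Fix $K$ and $v\in[-1,1]^h$ with $|\sum_iv_i|\le K\sqrt n$. Let $W$ be a standard Gaussian matrix independent of $X$. There is $C=C(K)$ such that for all $T\ge1$,*
$$\mathbb P\big(\mathcal X,\ W\in\mathcal W_K,\ V(W)^2>CT\big)\le\exp(-Tn).$$

*Proof.* Write $W=OW'$, where $W'$ is Gaussian and $O$ is an independent Haar matrix in $SO(h)$. Then $\mathcal F(W)=O\mathcal F(W')$. Condition on $W'$ with $\|W'\|\le K\sqrt n$.

For $F=OF'$, the quantity $\operatorname{Tr}(\operatorname{diag}(v)FW^\top)$ equals $\operatorname{Tr}(\operatorname{diag}(v)OBO^\top)$ with $B=F'W'^\top$. Its mean is $(\sum_iv_i)\operatorname{tr}B=O(n)$. As a function of $O$, it is Lipschitz in Frobenius norm with constant $2\|B\|_F=O(n)$. An $L$-Lipschitz function on $SO(h)$ deviates from its mean by more than $s$ with probability at most $2\exp(-hs^2/(CL^2))$ [20, Section 4.4]. A union bound over at most $2^d$ sign choices shows that, outside an event of probability $\frac12\exp(-Tn)$,
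$$\max_{F\in\mathcal F(W)}|\operatorname{Tr}(\operatorname{diag}(v)FW^\top)|\le C\sqrt T\,n.\tag{6}$$

Now fix $W\in\mathcal W_K$ satisfying (6), and fix $F\in\mathcal F(W)$. Put $H(x)=(e\odot\sigma'(W\bar x))^\top F\bar x$, so that $\|J(W)F\|^2=\sum_jH(x_j)^2$. Gaussian integration by parts gives
$$\mathbb EH=\frac1{d\sqrt h}\sum_iv_i\,\mathbb E[\sigma''(\nu_i\xi)]\,(FW^\top)_{ii}.$$
Replacing each $\nu_i$ by $1$ costs $O(n^{-1/2})$, because $|(FW^\top)_{ii}|\le K\sqrt n$ and $\sum_i|\nu_i-1|\le\sqrt{Kh}$. Thus (6) gives $|\mathbb EH|\le C\sqrt{T/n}$.

Since $\|F\|=1$, we have $|H|\le C\|\bar x\|$ and $\|\nabla_xH\|\le Cn^{-1/2}(1+\|\bar x\|)$. Let $\tilde H$ be $H$ composed with the projection onto the ball $\|\bar x\|\le2$. It is $Cn^{-1/2}$-Lipschitz, and $\mathbb E\tilde H-\mathbb EH$ is exponentially small. Gaussian concentration gives $\mathbb E\exp(n(\tilde H-\mathbb E\tilde H)^2/C)\le2$. By independence,
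$$\mathbb P\Big(\sum_j(\tilde H(x_j)-\mathbb E\tilde H)^2>C'T\Big)\le2^n\exp(-C'Tn/C).$$
On $\mathcal X$ we have $\tilde H(x_j)=H(x_j)$ for all $j$. Taking $C'$ large and summing over $\mathcal F(W)$ proves the lemma. ∎

Extend $W_t$ to real $t\ge0$ by linear interpolation. Let $\Omega$ be the event on which $\mathcal X$ and the bound in Assumption 4.4 hold, $W_0\in\mathcal W_K$, and
$$\Big|\sum_iv_i\Big|,\quad\|J_0W_0\|,\quad\|\sigma''(W_0\bar X)^\top e\|\ \le K\sqrt n .$$
Each of these three quantities has second moment $O(n)$, since the $v_i$ are independent and centered. Hence $\liminf_n\mathbb P(\Omega)\to1$ as $K\to\infty$. On $\Omega$, summing the steps gives $\sup_t\|W_t-W_0\|_F\le C\sqrt n$. In particular, all $W_t$ lie in some $\mathcal W_{K'}$.

**Lemma A.2.** *Let $\mathsf g$ be the standard Gaussian measure on $\mathbb R^{h\times d}$. There is $\theta_0>0$, independent of $K$, with the following property. If $\theta\le\theta_0$, then for every fixed $(X,y,v)$, every real $t\ge0$ and every Borel set $\mathcal B$,*
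$$\mathbb P_{W_0}(\Omega,\ W_t\in\mathcal B)\le\exp\big(Cn(1+\theta t)\big)\,\mathsf g(\mathcal B).$$

*Proof.* We prove injectivity, bound the Jacobian determinant, and compare densities.

By (5), the map $W\mapsto J(W)^\top r(W)$ is $C_1$-Lipschitz on the set $\{\|r(W)\|\le C_0\sqrt n\}$. Here $C_1\geq1$ depends only on $C_0,\lambda_\sigma,\gamma_1,\gamma_2$. The derivative of this map is $-\mathcal H$, where $\mathcal H=J^\top J-B$ and $B$ is block diagonal with blocks
$$e_i\,\bar X\operatorname{diag}\big(r\odot\sigma''(\bar X^\top w_i)\big)\bar X^\top,\qquad i\le h.$$
After enlarging $C_1$, we have $\|\mathcal H\|\le C_1$ on the same set. Take $\theta_0=1/(2C_1)$. Every full or fractional GD step is then injective on this set. Hence the $C^1$ map $\Phi_t:W_0\mapsto W_t$ is injective on the section of $\Omega$.

The matrix $J^\top J$ has rank at most $n$, and $\|B\|_F\le C\|r\|$. Therefore $\|\mathcal H\|_F^2\le Cn$. Moreover,
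$$\operatorname{Tr}B=\sum_jr_j\|\bar x_j\|^2\,e^\top\sigma''(W\bar x_j).$$
Since $\sigma'''$ is bounded, $\|\sigma''(W_t\bar X)^\top e\|\le K\sqrt n+C\|W_t-W_0\|_F$. Thus $|\operatorname{Tr}\mathcal H|\le Cn$ at every iterate. The inequality $\log(1-s)\ge-s-s^2$ for $|s|\le1/2$ shows that each step has log-determinant at least $-C\theta n$. Consequently,
$$\det D\Phi_t\ge\exp(-Cn(1+\theta t)).$$

The last bound in (5), with $F=W_0$, gives $\|J_{t'}W_0\|\le C\sqrt n$ for all $t'$. Hence
$$|\langle W_t-W_0,W_0\rangle|\le\sum_{t'\in\mathbb N}\theta\|r_{t'}\|\,\|J_{t'}W_0\|\le Cn,$$
and so $\|W_t\|_F^2\le\|W_0\|_F^2+Cn$. The Gaussian density at $W_t$ is therefore at least $\exp(-Cn)$ times its value at $W_0$. The change-of-variables formula on $\Omega\cap\Phi_t^{-1}(\mathcal B)$ completes the proof. ∎

*Proof of Theorem 5.1.* Apply Lemma A.2 with $\mathcal B=\{W\in\mathcal W_{K'}:V(W)^2>CT\}$. Integrating over $(X,y,v)$ and using Lemma A.1 gives
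$$\mathbb P(\Omega,\ V(W_t)^2>CT)\le\exp\big(n(C'(1+\theta t)-T)\big).$$
It follows that $\mathbb E[\mathbf 1_\Omega V(W_t)]\le C\sqrt{1+\theta t}$.

By Lemma A.2 and Fubini's theorem, almost surely on $\Omega$ the singular values of $W_t$ are distinct and nonzero for almost every $t$. They are Lipschitz in $t$, with $\dot s_k=u_k^\top\dot W_tq_k$ almost everywhere. Therefore
$$\sum_k|\dot s_k|=\theta\max_{F\in\mathcal F(W_t)}r_{\lfloor t\rfloor}^\top J_{\lfloor t\rfloor}F\le\theta\|r_{\lfloor t\rfloor}\|\,(V(W_t)+C),$$
where the inequality uses (5). Integrating in time,
$$\mathbb E\Big[\mathbf 1_\Omega\int_0^\infty\sum_k|\dot s_k|\,dt\Big]\le C\sqrt n\int_0^\infty\theta\exp(-c_0\theta t)\sqrt{1+\theta t}\,dt\le C\sqrt n .$$
The nonzero eigenvalues of $S_t$ are $s_k^2/h$, and $s_k\le K'\sqrt n$. Their total path length thus has bounded expectation on $\Omega$. Apply Markov's inequality and let $K\to\infty$. ∎

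### A.2 Estimates at Initialization

Sections A.2–A.4 use Assumption 4.5. Fix a polynomial $\varphi$ and put
$$F_0=W_0\varphi'(S_0),\qquad \omega_n=\operatorname{tr}\big(S_0\varphi'(S_0)\big),\qquad\omega=\int\lambda\varphi'(\lambda)\,d\rho(\lambda).$$
Then $\omega_n\to\omega$ in probability. Let $\mathcal D$ be the derivative at $W_0$ of the map $W\mapsto W\varphi'(W^\top W/h)$.

W.h.p., $W_0\in\mathcal W_K$ and the entries of $W_0W_0^\top/d-I$ are at most $n^{-1/2}\log n$ in absolute value. The same bound holds w.h.p. for the diagonal entries of $F_0W_0^\top/d-\omega_nI$. Indeed, this matrix is traceless, has bounded norm w.h.p., and has an orthogonally invariant law, so concentration on the sphere applies.

We condition on such a $W_0$ and on $v$, and take expectations over the data. The notation $Y\prec b_n$ means $\|Y\|_{L^p}\le n^{o(1)}b_n$ for each fixed $p$.

Put $z=W_0\bar x$ and $\zeta=F_0\bar x$. If $|p'(s)|\le C(1+|s|)$, then Gaussian regression of $\zeta_i$ on $z_i$ gives, with errors $O(n^{-1/2}\log n)$,
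$$\mathbb Ep(z_i)\approx\mathbb Ep(\xi),\qquad \mathbb E[p(z_i)\zeta_i]\approx\omega_n\mathbb E[\xi p(\xi)].\tag{7}$$

Call a $C^1$ map $a:\mathbb R^d\to\mathbb R^h$ *regular* if it is even, $\|\mathbb Ea\|\prec n^{-1/2}$ and $\|Da(x)\|\prec n^{-1/2}$. We use the Gaussian Poincaré inequality $\|Y-\mathbb EY\|_{L^p}\le C_p\|\nabla Y\|_{L^p}$. For a regular $a$ and deterministic $q,F$, it gives
$$q^\top a\prec n^{-1/2}\|q\|,\qquad\|a\|\prec1,\qquad \mathbb E(a^\top F\bar x)^2\le n^{-2+o(1)}\|F\|_F^2.\tag{8}$$
For the last bound, note that $a^\top F\bar x$ is odd and has gradient $Da^\top F\bar x+d^{-1/2}F^\top a$. The first two bounds also hold with $\bar x$ in place of $a$.

By (7) and $\|\zeta\|_\infty\prec1$, the following two maps are regular:
$$a(x)=e\odot\psi(z),\qquad\tilde a(x)=e\odot\psi'(z)\odot\zeta-\omega_n\mu_3e.$$
Write $a_j=a(x_j)$, $\tilde a_j=\tilde a(x_j)$ and $A=[a_1,\dots,a_n]$. Define
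$$\bar K=\mu^2G+\kappa I,\qquad\bar C=\mu\mu_3G+(\kappa_*-\kappa)I.$$
Integration by parts shows that $\kappa_*-\kappa=\mathbb E[\xi\psi(\xi)\psi'(\xi)]$.

**Lemma A.3.** *W.h.p. $\|A\|\le C$. Moreover, up to errors $o_{\mathbb P}(1)$ in operator norm,*
$$J_0J_0^\top=\bar K,\qquad\big[G_{jk}(\omega_n\mu_3e+\tilde a_j)^\top(\mu e+a_k)\big]_{jk}=\omega\bar C,\qquad\big[\langle a_j\bar x_j^\top,\mathcal D(a_k\bar x_k^\top)\rangle\big]_{jk}=\kappa\omega I.$$

*Proof.* We have $\|\mathbb EA\|^2=n\|\mathbb Ea\|^2\le C\sum_i(\nu_i-1)^2\le C$. For unit vectors $q,q'$, the function $q^\top Aq'$ is $Cn^{-1/2}$-Lipschitz in $X$. Gaussian concentration and a net argument give $\|A\|\le C$ w.h.p.

*A general estimate.* Let $a'\in\{a,\tilde a\}$. Let $\mathcal A$ be a linear map on $\mathbb R^{h\times d}$ of the form $F\mapsto M_1FM_2$ (first type) or $F\mapsto M_1F^\top M_2$ (second type), where $M_1,M_2$ are deterministic and bounded in norm. Put $N_{jk}=\langle a'_j\bar x_j^\top,\mathcal A(a_k\bar x_k^\top)\rangle$. We claim that, in operator norm,
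$$N=\mathbb E[a'^\top M_1a]\operatorname{tr}(M_2)\,I+o_{\mathbb P}(1)\ \text{ (first type)},\qquad N=o_{\mathbb P}(1)\ \text{ (second type)}.\tag{9}$$

The entry $N_{jk}$ equals $(a_j'^\top M_1a_k)(\bar x_k^\top M_2\bar x_j)$ or $(a_j'^\top M_1\bar x_k)(a_k^\top M_2\bar x_j)$, respectively. For $j=k$, each factor differs from its mean by $\prec n^{-1/2}$, by the Poincaré inequality. For the second type these means vanish by parity. This proves (9) for the diagonal.

Let $N^\circ$ be the off-diagonal part. Its entries are $\prec1/n$ by (8). We have
$$\mathbb E\|N^\circ\|^4\le\sum_{j,j',k,k'}\mathbb E\big[N^\circ_{jk}N^\circ_{j'k}N^\circ_{j'k'}N^\circ_{jk'}\big].$$
The $O(n^3)$ terms with a repeated index contribute at most $n^{-1+o(1)}$. Every other term equals $\operatorname{Tr}[(\Sigma'\mathcal A\Sigma\mathcal A^\top)^2]$, where $\Sigma$ and $\Sigma'$ are the second-moment operators of $a\bar x^\top$ and $a'\bar x^\top$. Their norms are at most $n^{-2+o(1)}$ by (8). These terms contribute at most $n^4\cdot hd\cdot n^{-8+o(1)}=o(1)$, which proves (9).

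*The constants.* Since $\psi$ is even, its Hermite expansion bounds $|\operatorname{Cov}(\psi(z_i),\psi(z_{i'}))|$ by a constant times the squared correlation of $z_i$ and $z_{i'}$. Together with (7), this gives $\|h\,\mathbb E[aa^\top]-\kappa I\|_F\le n^{o(1)}$. Hence $\mathbb E[a^\top M_1a]=\kappa\operatorname{tr}M_1+o(1)$. Also $\mathbb E[\tilde a^\top a]=\omega_n(\kappa_*-\kappa)+o(1)$ by (7).

Now $(J_0J_0^\top)_{jk}=G_{jk}(\mu e+a_j)^\top(\mu e+a_k)$. In this matrix and in the second matrix of the lemma, the cross terms are products of $G$ with diagonal matrices of norm $\prec n^{-1/2}$. The first two claims thus follow from (9).

For the third claim, by linearity take $\varphi'(\lambda)=\lambda^l$. Then $\mathcal D$ is the sum of $l$ maps of the second type and the maps $F\mapsto(W_0W_0^\top/h)^iFS_0^{l-i}$ for $0\le i\le l$. Let $\rho_i$ denote the moments of $\rho$. By (9) and the MP moment recursion, the limiting scalar is
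$$\kappa\Big(\rho_l+c\sum_{i=1}^l\rho_i\rho_{l-i}\Big)=\kappa\rho_{l+1}=\kappa\omega.\qquad∎$$

The next lemma is a standard leave-one-out computation for ridge regression.

**Lemma A.4.** *Let $(x_j,u_j,g_j)$ be i.i.d. copies of $(x,u,g)$, where $x\sim\mathcal N(0,I_d)$ and each moment of $u$ and $g$ is bounded. Put $\mathbf u=(u_j)$, $\mathbf g=(g_j)$ and*
$$b=\mathbb E[ux],\quad\alpha=\bar K^{-1}\mathbf u,\quad\hat b=\frac{\mu^2}dX\alpha,\quad\mathcal R=\frac{\mathbb Eu^2-\|b\|^2+(1-\ell)^2\|b\|^2}{1-\ell^2/\gamma_1}.$$
*Each moment of $\alpha_j$ is bounded, and this remains true if $\kappa$ is replaced by any positive constant. For a deterministic vector $q$ and a deterministic symmetric matrix $M$, both of bounded norm, the following hold up to $o_{\mathbb P}(1)$:*
$$q^\top\hat b=\ell q^\top b,\qquad\hat b^\top M\hat b=\ell^2\big(b^\top Mb+\mathcal R\operatorname{tr}M/\gamma_1\big),\qquad\mathbb E_{x,u}(u-\hat b^\top x)^2=\mathcal R,$$
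$$\|\alpha\|^2/n=m^2\mathcal R,\qquad\alpha^\top\mathbf g/n=m\big(\mathbb E[ug]-\ell\,b^\top\mathbb E[gx]\big).$$

*Proof.* Let $Q=(\mu^2\sum_{j\ge2}\bar x_j\bar x_j^\top+\kappa I)^{-1}$ and $\hat b'=\mu^2Q\sum_{j\ge2}u_jx_j/d$. The normal equations $\kappa\alpha_j=u_j-x_j^\top\hat b$ give
$$\hat b=\hat b'+\frac{\kappa\mu^2\alpha_1}dQx_1,\qquad\alpha_1=\frac{u_1-x_1^\top\hat b'}{\kappa(1+\mu^2\bar x_1^\top Q\bar x_1)}.\tag{10}$$
The vector $\hat b'$ is independent of $x_1$, and its norm has bounded moments. Hence $\alpha_1$ has bounded moments.

The MP theorem gives $\kappa\operatorname{tr}Q\to1-\ell$. By orthogonal invariance of $Q$ and concentration of quadratic forms, $\kappa\,\bar x_1^\top MQ\bar x_1-(1-\ell)\operatorname{tr}M\to0$ in every $L^p$. In particular, (1) and (10) give $\alpha_1=m(u_1-x_1^\top\hat b')+o(1)$ in every $L^p$. By exchangeability, up to $o(1)$,
$$\begin{aligned}
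\mathbb E\,q^\top\hat b&=\gamma_1\mu^2\,\mathbb E[\alpha_1x_1^\top q]=\tfrac{\ell}{1-\ell}\,q^\top(b-\mathbb E\hat b),\\
\mathbb E\,\hat b^\top M\hat b&=\gamma_1\mu^2\,\mathbb E[\alpha_1x_1^\top M\hat b]=\tfrac\ell{1-\ell}\,\mathbb E(b-\hat b)^\top M\hat b+\gamma_1\mu^4(1-\ell)\operatorname{tr}(M)\,\mathbb E\alpha_1^2,\\
\mathbb E\alpha_1^2&=m^2\big(\mathbb Eu^2-2b^\top\mathbb E\hat b+\mathbb E\|\hat b\|^2\big),\\
\mathbb E[\alpha_1g_1]&=m\big(\mathbb E[ug]-\mathbb E[gx]^\top\mathbb E\hat b\big).
\end{aligned}$$
The first equation gives $\mathbb E\,q^\top\hat b=\ell q^\top b+o(1)$. The next two, with $M=I$, give $\mathbb E\alpha_1^2=m^2\mathcal R+o(1)$. All five claims follow in expectation.

By (10), deleting one sample changes each of
$$q^\top\hat b,\qquad\hat b^\top M\hat b,\qquad\frac{\alpha^\top\mathbf g}n=\frac{\mathbf u^\top\mathbf g-(X\mathbf g)^\top\hat b}{\kappa n}$$
by $O(1/n)$ in $L^2$. Their variances are $O(1/n)$ by the Efron–Stein inequality. The two remaining quantities are affine combinations of these, since $\kappa\|\alpha\|^2=\alpha^\top\mathbf u-d\|\hat b\|^2/\mu^2$. ∎

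From now on, take
$$u=y-f_{W_0}(x),\qquad g=a(x)^\top\zeta,\qquad\hat w=W_0^\top e/\sqrt d .$$
The functions $f_{W_0}$ and $g$ are odd, and their gradients are bounded by $C(1+\|\bar x\|)$. Their moments are therefore bounded, and Lemma A.4 applies.

**Lemma A.5.** *In probability over all the randomness,*
$$\|b-b^*+\mu\hat w\|\to0,\qquad\mathcal R\to\mathcal E,\qquad\alpha^\top\mathbf g/n\to-\omega m\big(\chi+(1-\ell)\mu\mu_3\big).$$

*Proof.* Integration by parts gives $\mathbb E[f_{W_0}x]=W_0^\top(\mu e+\mathbb Ea)/\sqrt d$, which proves the first claim. Since $\hat w\sim\mathcal N(0,I/d)$, it follows that $\|b\|^2\to P_1+\mu^2$.

Consider the operators from $\mathbb R^h$ to $L^2$ given by $q\mapsto q^\top\sigma(z)$ and $q\mapsto q^\top(\psi(z)\odot\zeta)$. They do not depend on $v$, and they map $e$ to $f_{W_0}$ and $g$. Their values are odd functions, so their norms are at most $n^{o(1)}$ by the Poincaré inequality.

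If $M$ and $q$ are independent of $v$ and have norm at most $n^{o(1)}$, Chebyshev's inequality over the signs gives $e^\top Me=\operatorname{tr}M+o_{\mathbb P}(1)$ and $q^\top e=o_{\mathbb P}(1)$. Let $\Pi$ be the $L^2$ projection onto linear functions of $x$. The inner products of $f_{W_0}$ and $g$ with $y$ and $\Pi y$ thus tend to zero. Since $\Pi\sigma(z_i)=\mathbb E[\sigma'(z_i)]z_i$ and $\mathbb E[\xi^2\psi(\xi)]=\mu_3$, (7) gives
$$\mathbb Ef_{W_0}^2\to\mathbb E\sigma(\xi)^2,\qquad\mathbb E[f_{W_0}g]\to\omega(\chi+\mu\mu_3),\qquad\mathbb E[(\Pi f_{W_0})g]\to\omega\mu\mu_3 .$$
Substitute these limits into Lemma A.4, using $b^\top\mathbb E[gx]=\mathbb E[(\Pi u)g]$. ∎

### A.3 Global Convergence in the Odd Case

Define the linearized dynamics by
$$\bar r_t=(I-\theta\bar K)^t\mathbf u,\qquad\alpha^{(t)}=\theta\sum_{t'<t}\bar r_{t'},\qquad\bar W_t=W_0+J_0^\top\alpha^{(t)}.$$
On $\mathcal X$ we have $\theta\|\bar K\|\le1$, so $\alpha^{(t)}\to\alpha$. Also $\|\mathbf u\|\le C\sqrt n$ w.h.p.

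**Lemma A.6.**

*(i) For each $\varepsilon>0$, w.h.p. every $\alpha^{(t)}$ is within $\varepsilon\sqrt n$ of a vector $\alpha'$ with $|J_0^\top\alpha'|_\circ\le n^{-1/4}$.*

*(ii) Assumption 4.4 holds with $c_0=\kappa/2$, and*
$$\sum_t\theta\|r_t-\bar r_t\|+\sup_t\|W_t-\bar W_t\|_F=o_{\mathbb P}(\sqrt n).$$

*Proof.* (i) We have $\alpha^{(t)}=p_t(G)\mathbf u$, where $p_t(s)=\theta\sum_{t'<t}(1-\theta(\mu^2s+\kappa))^{t'}$. On a fixed interval $[0,C]$ containing the spectrum of $G$, we have $|p_t|\le1/\kappa$ and $|p_t'|\le\mu^2/\kappa^2$. These functions form a precompact family, uniformly in $t$ and $\theta$.

The span of the functions $(\mu^2s+\kappa')^{-1}$, $\kappa'>0$, is dense in the continuous functions on this interval, because a measure annihilating it has zero Stieltjes transform. Thus a fixed finite set of functions $p$ in this span approximates every $p_t$ to the required accuracy.

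For $\alpha'=p(G)\mathbf u$, Lemma A.4 shows that the entries of $\alpha'$ have bounded moments. So do those of $G\alpha'$, since $\mu^2G(\mu^2G+\kappa')^{-1}=I-\kappa'(\mu^2G+\kappa')^{-1}$. W.h.p. all these entries are at most $n^{1/8}$ in absolute value. Finally,
$$(J_0^\top\alpha')\bar x_j=\mu(G\alpha')_j\,e+A(\alpha'\odot G_{\cdot j})$$
has norm at most $Cn^{1/8}$. This proves (i).

(ii) We have $r_{t+1}=(I-\theta\tilde K_t)r_t$, where $\tilde K_t=\big(\int_0^1J(W_{t+\tau})\,d\tau\big)J_t^\top$. Put $D_t=\|W_t-\bar W_t\|_F/\sqrt n$ and
$$\varepsilon_n=\theta+\|J_0J_0^\top-\bar K\|+\sup_t|\bar W_t-W_0|_\circ .$$
By (i) and Lemma A.3, $\varepsilon_n=o_{\mathbb P}(1)$. Whenever $\|r_t\|\le\|\mathbf u\|$, (5) gives
$$\|\tilde K_t-\bar K\|+\|J_t-J_0\|\le C(\varepsilon_n+D_t).\tag{11}$$

Suppose inductively that the right side of (11) is at most $\kappa/2$ up to time $t$. Then $\|r_{t'}\|\le(1-\kappa\theta/2)^{t'}\|\mathbf u\|$ for $t'\le t+1$. Comparing the recursions for $r$ and $\bar r$ gives
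$$\sum_{t'\le t}\theta\|r_{t'}-\bar r_{t'}\|\le\kappa^{-1}\sum_{t'<t}\theta\|\tilde K_{t'}-\bar K\|\,\|r_{t'}\|.\tag{12}$$
Moreover,
$$W_{t+1}-\bar W_{t+1}=\theta\sum_{t'\le t}\big[(J_{t'}-J_0)^\top r_{t'}+J_0^\top(r_{t'}-\bar r_{t'})\big].$$
Combining these bounds,
$$D_{t+1}\le C\sum_{t'\le t}\theta(1-\kappa\theta/2)^{t'}(\varepsilon_n+D_{t'}).$$
The weights in this sum have bounded total. The discrete Grönwall inequality gives $D_{t+1}\le C'\varepsilon_n$, with $C'$ independent of $t$. This closes the induction w.h.p., and (11)–(12) give the remaining claim. ∎

### A.4 Proofs of Theorem 5.2 and Its Corollaries

In this section all $o(\cdot)$ terms and limits are in probability.

*Proof of Theorem 5.2.* **Step 1: the update and the test error.** Convergence follows from Lemma A.6. Splitting $\sigma'=\mu+\psi$ gives $\Delta:=W_\infty-W_0=\Delta_1+\Delta_2$, where
$$\Delta_1=\mu e\Big(\bar X\sum_t\theta r_t\Big)^\top,\qquad\Delta_2=\sum_t\theta\operatorname{diag}(e)\psi(W_t\bar X)\operatorname{diag}(r_t)\bar X^\top .$$
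Put $R=A\operatorname{diag}(\alpha)\bar X^\top$. Since $J_0^\top\alpha=\sqrt d\,e\hat b^\top/\mu+R$, Lemma A.6 gives
$$\|\Delta_1-\sqrt d\,e\hat b^\top/\mu\|_F+\|\Delta_2-R\|_F=o(\sqrt n).\tag{13}$$
By Lemmas A.3 and A.4, $\|R\|\le C\|\alpha\|_\infty\le n^{\varepsilon}$ w.h.p., for each $\varepsilon>0$. Hence $\|\Delta_2\|=o(\sqrt n)$. Both $\Delta_1$ and $\Delta_2$ have Frobenius norm $O(\sqrt n)$ w.h.p.

For a fresh input,
$$f_{W_\infty}(x)-f_{W_0}(x)=\mu e^\top\Delta\bar x+\int_0^1\big(e\odot\psi((W_0+\tau\Delta)\bar x)\big)^\top\Delta\bar x\,d\tau .$$
The matrices $W_0+\tau\Delta$ lie in some $\mathcal W_{K'}$, so the map in parentheses is regular, uniformly in $\tau$. By (8), the integral is $o(1)$ in $L^2$. The first term is $\hat b^\top x+o(1)$ in $L^2$. Lemmas A.4 and A.5 now show that the test error tends to $\mathcal E$.

**Step 2: separating the two parts.** Let $L(W)=\operatorname{Tr}\varphi(W^\top W/h)$. Expand $L(W_\infty)$ into traces of products of $W_0,\Delta_1,\Delta_2$ and their transposes, each divided by $\sqrt h$.

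A product containing both $\Delta_1$ and $\Delta_2$ has rank at most one and norm $o(1)$. A product containing at least three factors $\Delta_2$ has trace $O(\|\Delta_2\|\|\Delta_2\|_F^2/h^{3/2})=o(1)$. Therefore
$$L(W_\infty)=L(W_0+\Delta_1)+\frac2h\langle F_0,\Delta_2\rangle+\frac1h\langle\Delta_2,\mathcal D\Delta_2\rangle+o(1).\tag{14}$$

**Step 3: the dilation.** By (13) and Lemma A.3,
$$\langle\Delta_2,\mathcal D\Delta_2\rangle=\kappa\omega\|\alpha\|^2+o(n).$$

For the linear term, define $\mathbf g(W)_j=(e\odot\psi(W\bar x_j))^\top F_0\bar x_j$. Then $\mathbf g(W_0)=\mathbf g$ and
$$\langle F_0,\Delta_2\rangle=\sum_t\theta\,r_t^\top\mathbf g(W_t).$$
Since $\mathbf g(W)-\mathbf g(W')=(J(W)-J(W'))F_0$, this map is $C$-Lipschitz by (5).

The derivative of $\alpha'\mapsto\mathbf g(W_0+J_0^\top\alpha')$ at zero is the second matrix in Lemma A.3. The $j$-th entry of its Taylor remainder is at most
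$$Ch^{-1/2}\|F_0\bar x_j\|_\infty\|(J_0^\top\alpha')\bar x_j\|^2 .$$
W.h.p. $\max_j\|F_0\bar x_j\|_\infty\le\log n$. For the vectors $\alpha'$ of Lemma A.6(i), the remainder thus has norm $O(n^{1/4}\log n)$. Using the Lipschitz bound and Lemma A.6(ii), and then letting $\varepsilon\to0$, we obtain
$$\sup_t\|\mathbf g(W_t)-\mathbf g-\omega\bar C\alpha^{(t)}\|=o(\sqrt n).$$

We have $\theta\bar r_t=\alpha^{(t+1)}-\alpha^{(t)}$ and $\sum_t\theta^2\|\bar r_t\|^2=O(\theta n)=o(n)$. Replacing $r_t$ by $\bar r_t$ and telescoping gives
$$\langle F_0,\Delta_2\rangle=\alpha^\top\mathbf g+\tfrac\omega2\,\alpha^\top\bar C\alpha+o(n).$$
The two terms of (14) involving $\Delta_2$ therefore add up to
$$\frac1h\Big(2\alpha^\top\mathbf g+\omega\kappa_*\|\alpha\|^2+\omega\mu\mu_3\|\bar X\alpha\|^2\Big)+o(1).\tag{15}$$

By Lemmas A.4 and A.5 and equations (1)–(2),
$$\frac{\|\bar X\alpha\|^2}n=\frac{d\|\hat b\|^2}{n\mu^4}\to\frac{\sqrt{\gamma_2}\,\beta+2\ell}{\gamma_1\mu^2}=\frac{\sqrt{\gamma_2}\,\beta}{\gamma_1\mu^2}+2m(1-\ell).$$
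The same lemmas give the limits of $\alpha^\top\mathbf g/n$ and $\|\alpha\|^2/n$. The terms containing $m(1-\ell)\mu\mu_3$ cancel, and (15) tends to $\omega\sqrt c\,\delta$.

The measure $\lambda\,d\rho(\lambda)$ is the semicircle law on the bulk, and $\Gamma_k'$ is its orthogonal polynomial of degree $k-1$. For $\varphi=\Gamma_k$ we thus have $\omega\sqrt c=\mathbf 1_{k=1}$.

**Step 4: the rank-one shift.** Let $S'=W_0^\top(I-ee^\top)W_0/h$. Then
$$S_0=S'+\tfrac dh\,\hat w\hat w^\top,\qquad\tilde S:=\tfrac1h(W_0+\Delta_1)^\top(W_0+\Delta_1)=S'+\tfrac dh\,qq^\top,$$
where $q=\hat w+\hat b/\mu+o(1)$ by (13). Put $q_0=(1-\ell)\hat w+\ell b^*/\mu$. For $M=S'^l$, Lemmas A.4 and A.5 give
$$q^\top Mq=q_0^\top Mq_0+\frac{\ell^2\mathcal E}{\mu^2\gamma_1}\operatorname{tr}M+o(1).$$
The matrix $S'$ is orthogonally invariant and independent of $\hat w$. Also $\|q_0\|^2\to(1-\ell)^2+\ell^2P_1/\mu^2$. It follows that
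$$q^\top S'^lq\to(1+\beta/\sqrt c)\rho_l,\qquad\hat w^\top S'^l\hat w\to\rho_l .$$

Set $\mathsf z=1+c+\sqrt c(\tau+1/\tau)$. For small $\tau$, the MP equation gives
$$\int\frac{d\rho(\lambda)}{\mathsf z-\lambda}=\frac{\tau}{\sqrt c\,(1+\sqrt c\,\tau)}.$$
Hence, coefficient by coefficient as power series in $\tau$,
$$\frac{\det(\mathsf z-\tilde S)}{\det(\mathsf z-S_0)}=\frac{1-\frac dh\,q^\top(\mathsf z-S')^{-1}q}{1-\frac dh\,\hat w^\top(\mathsf z-S')^{-1}\hat w}\longrightarrow1-\beta\tau .$$
Take logarithms and use $\log\frac{\tau(\mathsf z-\lambda)}{\sqrt c}=-\sum_{k\ge1}\Gamma_k(\lambda)\tau^k/k$. This gives $\operatorname{Tr}\Gamma_k(\tilde S)-\operatorname{Tr}\Gamma_k(S_0)\to\beta^k$. Together with Steps 2 and 3, it proves (3).

**Step 5: general test functions.** The fraction in (4) equals

- $\sum_{k\ge1}\beta^k\cos k\vartheta$ if $|\beta|<1$;
- $-1-\sum_{k\ge1}\beta^{-k}\cos k\vartheta$ if $|\beta|>1$;
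- $-1/2$ if $|\beta|=1$.

In each case, (4) vanishes on constants and agrees with (3) on $\Gamma_k$. The claim therefore holds for polynomials.

W.h.p. all eigenvalues lie in a fixed compact interval, which we enlarge to contain the points appearing in (4). Approximate $\varphi$ there by a polynomial $p$ in the $C^1$ norm. By Theorem 5.1, replacing $\varphi$ by $p$ changes the difference of traces by at most $\|\varphi'-p'\|_\infty\,O_{\mathbb P}(1)$. This proves (4). ∎

*Proof of Corollary 5.3.* By (2), the pair $(\beta,\delta)$ determines $\mathcal E$, then $P_1$, and then $P_2$. So at most one pair is excluded.

The bracket in (4) is a rational function of $\cos\vartheta$, and its value at $\cos\vartheta=0$ is $-\beta^2/(1+\beta^2)$. It can therefore vanish on an interval only if $\beta=\delta=0$. Choose $\varphi\in C^1$, compactly supported in $I$, for which (4) is nonzero. The claim follows from
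$$\operatorname{Tr}\varphi(S_\infty)-\operatorname{Tr}\varphi(S_0)=\int_I\varphi'\,(N_\infty-N_0)\,d\lambda.\qquad∎$$

*Proof of Corollary 5.4.* By (3), $T_3^{1/3}\to\beta$ and $T_1\to\beta+\delta$. Solve the second equation of (2) for $\mathcal E$. ∎

**Remark A.7.** Apply Lemma A.3 with $\varphi(\lambda)=\lambda$. Together with (13), it gives $\langle\Delta_2,R\rangle/n\to\kappa m^2\mathcal E>0$. Hence, for each $\varepsilon>0$, w.h.p.
$$\|\Delta\|_*\ge\frac{\langle\Delta_2,R\rangle}{\|R\|}-\|\Delta_1\|_F\ge n^{1-\varepsilon}.$$

### A.5 Proof of Proposition 5.5

Here $\theta$ is fixed, and constants may depend on it. Let $Z=(z_{ij})=W_0\bar X$ and $p=2\sigma'\sigma''$. Since $\sigma$ is centered, the argument for $\|A\|$ in Lemma A.3 gives $\|\sigma(Z)\|\le C\sqrt n$ w.h.p. Hence $\|r_0\|$ and $\|W_1-W_0\|_F$ are $O(\sqrt n)$ w.h.p.

The trace of the NTK is $h^{-1}\sum_{i,j}v_i^2\|\bar x_j\|^2\sigma'(w_i^\top\bar x_j)^2$. Since $p'$ is bounded, Taylor's formula gives
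$$\operatorname{Tr}K_1-\operatorname{Tr}K_0=\frac\theta{h^{3/2}}\sum_iv_i^3(Yr_0)_i+O_{\mathbb P}(1),\qquad Y_{ik}=\sigma'(z_{ik})\sum_jG_{kj}\|\bar x_j\|^2p(z_{ij}).$$
On $\mathcal X$, each row of $Y$ has norm $O(\sqrt n)$. We treat the two terms of $r_0=\mathbf 1-\sigma(Z)^\top e$ separately.

The second term contributes $-\theta h^{-2}\sum_{i,i'}v_i^3v_{i'}M_{ii'}$, where $M=Y\sigma(Z)^\top$. This matrix is independent of $v$, and $\|M\|_F=O(n^{3/2})$ w.h.p. Separating the diagonal and centering $v_i^3$ shows that the double sum has conditional second moment at most $Ch\|M\|_F^2$. The contribution is therefore $O_{\mathbb P}(1)$.

For the first term,
$$(Y\mathbf 1)_i=\Big\langle\sum_k\sigma'(z_{ik})\bar x_k,\ \sum_j\|\bar x_j\|^2p(z_{ij})\bar x_j\Big\rangle .$$
Replacing $\|\bar x_j\|^2$ by $1$ costs $o_{\mathbb P}(n)$. Given $w_i$, split each $\bar x_j$ into its component $z_{ij}/\|w_i\|$ along $w_i$ and an independent Gaussian remainder. The law of large numbers then gives
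$$\frac{(Y\mathbf 1)_i}n\xrightarrow{\ \mathbb P\ }\Lambda:=\mathbb E[\sigma'(\xi)p(\xi)]+\gamma_1\mathbb E[\xi\sigma'(\xi)]\,\mathbb E[\xi p(\xi)].$$
These variables are exchangeable and bounded on $\mathcal X$, so $h^{-1}\sum_i|(Y\mathbf 1)_i/n-\Lambda|\to0$ in probability. Since $\mathbb Ev_i^3=1/4$,
$$\frac{\operatorname{Tr}K_1-\operatorname{Tr}K_0}{\sqrt n}\xrightarrow{\ \mathbb P\ }\frac{\theta\Lambda}4\sqrt{\frac{\gamma_1}{\gamma_2}} .$$

For softplus, $\sigma'$ is positive and strictly increasing, and $\sigma''$ is positive and even. All three expectations in $\Lambda$ are therefore positive. Finally, the 1-Wasserstein distance between two spectra is at least the difference of their means. ∎
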